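\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\def\R{\mathbb{R}}
\def\M{\mathcal{M}}
\def\IMF{\mathrm{IMF}}
\def\eps{\varepsilon}

\title{Sharp Stability Analysis for Iterative Filtering\\ in Presence of a Stopping Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iterative Filtering decomposes a signal into Intrinsic Mode Functions (IMFs). Cicone and Zhou claimed, on numerical evidence, that it is stable under perturbations of the signal, and left a rigorous study open. In this work we determine how stable it is when each inner loop stops as soon as its increment has $L^2$ norm below $\delta$. If two signals of norm at most one are at distance $\eps$, and the same double convolution filters are selected for both, then their $k$-th IMFs differ by at most $15(\eps+\delta^{3/2})^{(2/3)^k}$.

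Suppose that the Fourier transform of the filter has infinitely many real zeros, that the usual extrema-based filter length is tuned to one of them, and that $\delta$ is small. Then, for $\delta^{7/5}\le\eps\le1$, our bound on the first $k$ IMFs is optimal up to a factor independent of $k$, $\eps$ and $\delta$. Moreover, an arbitrarily small perturbation can change one of the first $\log_{3/2}\log(1/\delta)$ IMFs by a fixed amount without changing the filter lengths used to compute it. Both lower bounds also hold for the relative criterion of Fast Iterative Filtering and for finely sampled signals. Finally we show that, for equal filters, independent random tolerances give a Lipschitz estimate in the mean.
\end{abstract}

\section{Introduction}

The Empirical Mode Decomposition of Huang et al.\ \cite{EMD} splits a non--stationary signal into oscillatory components, the Intrinsic Mode Functions (IMFs), by repeatedly subtracting a local mean. It is known to be sensitive to perturbations. Iterative Filtering (IF), introduced by Lin, Wang and Zhou \cite{LWZ}, computes the local mean by convolution, and stability is one of the main reasons given for preferring it.

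The convergence of its inner loop was studied in \cite{HYW,WZ,CLZ}. Cicone and Zhou \cite{CZ} included the stopping criterion in the analysis, studied the outer loop, and derived the Fast Iterative Filtering (FIF) algorithm. In their conclusions they claim, from numerical evidence, that IF is stable under perturbations of the signal, and they leave the proof to future work. Later papers treat boundary errors \cite{CD}, the separation of two tones \cite{CSZ} and the conservation of the $L^1$ Fourier energy \cite{CLiZ}. IF is now commonly described as stable \cite{CD,CSZ}, but we know of no estimate for the dependence of its IMFs on the signal which accounts for the stopping criterion.

The method is nonlinear for two reasons: the signal determines the filter lengths, and it determines the numbers of iterations \cite{BCLZ}. A tiny ripple of high frequency changes the first filter length, so no estimate for individual IMFs can hold unless the lengths agree. If the numbers of iterations agree too, the decomposition is linear and nonexpansive. The question is therefore what the stopping criterion does.

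In this work we answer it. Consider signals of norm at most one, equal double convolution filters, and the absolute criterion with tolerance $\delta$. One inner loop turns an error $\eps$ into an error at most $\eps+\delta+\eps^{2/3}$, and the exponent for the $k$-th IMF is $(2/3)^k$. Our main result is that this repeated loss really occurs, with all filter lengths selected by the algorithm from the number of extrema. It follows that the number of IMFs which are guaranteed to be insensitive to arbitrarily small perturbations is $\log_{3/2}\log(1/\delta)+O(1)$ as $\delta\to0$. These lower bounds assume that the Fourier transform of the filter has infinitely many real zeros and that the length rule is tuned to one of them. The triangular filter is an example.

Three ingredients come from elsewhere. The inner loop is a Landweber--type iteration stopped by the discrepancy principle, and the moment inequality we use is standard in that subject \cite{EHN}. Our count of extrema is a version for several tones of an observation of Rilling and Flandrin \cite{RF}. Random thresholds are a known way of stabilizing algorithms, see for instance \cite{ILPS}.

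In Section \ref{sec:cont} we prove the upper and lower bounds in the continuous setting. In Section \ref{sec:disc} we transfer them to sampled signals. In Section \ref{sec:rand} we analyze random tolerances.

\section{Stability of IF in the continuous setting}\label{sec:cont}

\begin{definition}
A double convolution filter is a function $w=h*h$, where $h$ is bounded, even, nonnegative, supported in $[-\frac12,\frac12]$, and has integral one.
\end{definition}

Such a $w$ is continuous, and $\widehat w(\xi)=\int w(x)e^{-2\pi i\xi x}dx$ is analytic with values in $[0,1]$. For a filter length $l>0$, let $W$ be the convolution with $l^{-1}w(\cdot/l)$ on $L^2(\R)$ or $L^2(\R/\mathbb Z)$, and let $\M=I-W$. As in \cite{CZ}, the length is kept fixed during each inner loop.

Given a tolerance $0<\delta<1$, the inner loop returns $\IMF(s)=\M^{N(s)}s$, where $N(s)$ is the smallest $N\ge1$ satisfying the stopping criterion. Since $\M^Ns-\M^{N+1}s=W\M^Ns$, the two criteria of \cite{CZ} are
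\[
\text{(A)}\quad \|W\M^Ns\|<\delta,\qquad\qquad
\text{(R)}\quad \|W\M^Ns\|<\delta\,\|\M^Ns\| .
\]
The convergence theorems of \cite{CZ} concern (A), while FIF uses (R). The outer loop starts from $r_0=s$. As long as $r_{j-1}$ has at least two extrema, it selects from $r_{j-1}$ a filter length, hence an operator $W_j$, and computes
\[
\IMF_j(s)=(I-W_j)^{N_j}r_{j-1},\qquad r_j=r_{j-1}-\IMF_j(s),
\]
where $N_j$ is the stopping index of $r_{j-1}$.

\begin{problem}
Given $\|s\|,\|s'\|\le1$ with $\|s-s'\|\le\eps$, and assuming that the same operators $W_1,\dots,W_k$ are selected for both signals, find the largest possible distance between corresponding IMFs among the first $k$.
\end{problem}

Our upper bounds use only that each $W$ is self-adjoint on a Hilbert space with spectrum in $[0,1]$. By the spectral theorem we regard $W$ as multiplication by a function $\lambda$ with values in $[0,1]$. We write $\widehat s$ for $s$ in this representation, and we set $q=1-\lambda$.

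Both criteria remain true once they are satisfied. This is clear for (A). Criterion (R) says that
\[
\int(\lambda^2-\delta^2)\Big(\frac{q}{1-\delta}\Big)^{2N}|\widehat s|^2<0,
\]
and this integrand is nonincreasing in $N$.

\subsection{Inner loop stability}

\begin{theorem}\label{thm:inner}
Given $\|s\|,\|s'\|\le1$ with $\|s-s'\|\le\eps$, run the inner loop on both signals with the same $W$ and criterion (A).

Then $|N(s)-N(s')|\le1+\eps^{2/3}/\delta$ and
\[
\|\IMF(s)-\IMF(s')\|\le\eps+\delta+\eps^{2/3}.
\]
The two remainders satisfy the same bound.
\end{theorem}

\begin{proof}
Assume $N=N(s)\le N'=N(s')$. The difference of the IMFs is $(\M^N-\M^{N'})s+\M^{N'}(s-s')$. The difference of the remainders is $(\M^{N'}-\M^N)s+(I-\M^{N'})(s-s')$. In both, the first term is a sum of $N'-N$ increments of norm less than $\delta$. Hence both differences have norm at most
\begin{equation}\label{eq:basic}
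\|s-s'\|+\delta\,|N(s)-N(s')| .
\end{equation}
It remains to show that $p=N'-N-1$ satisfies $p\delta\le\eps^{2/3}$. We may assume $p\ge1$. The criterion holds for $s$ at step $N$ and fails for $s'$ at step $M=N+p$.

For real $b\ne1$ and complex $z,z'$, expanding the squares gives
\begin{equation}\label{eq:id}
\big(|z|^2-b^2|z'|^2\big)+\frac b{1-b}|z-z'|^2-b(1-b)|z'|^2=\frac{|z-bz'|^2}{1-b}.
\end{equation}
On the set $\{\lambda>0\}$ we take $b=q^p$, $z=\widehat s$ and $z'=\widehat{s'}$, multiply by $\lambda^2q^{2N}$, and integrate. The right hand side is nonnegative. The first bracket gives $\|W\M^Ns\|^2-\|W\M^Ms'\|^2<0$. Therefore
\begin{equation}\label{eq:key}
\int\lambda^2q^{2N}\,b(1-b)\,|\widehat{s'}|^2\le\int\lambda^2q^{2N}\frac b{1-b}\,|\widehat s-\widehat{s'}|^2 .
\end{equation}
We have $b\le e^{-p\lambda}$ and, for $b>0$, $b^{-1/2}-b^{1/2}\ge\log(1/b)$. Thus
\[
b(1-b)\ge p\lambda b^2,\qquad \frac b{1-b}\le\frac{e^{-p\lambda/2}}{p\lambda}.
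\]
Since $\lambda e^{-p\lambda/2}\le1/p$, the right hand side of \eqref{eq:key} is at most $\eps^2/p^2$. The left hand side is at least $p\int\lambda^3q^{2M}|\widehat{s'}|^2$. By H\"older's inequality and $\|\M^Ms'\|\le1$,
\[
\delta^2\le\int\lambda^2q^{2M}|\widehat{s'}|^2\le\Big(\int\lambda^3q^{2M}|\widehat{s'}|^2\Big)^{2/3}.
\]
Hence $p\delta^3\le\eps^2/p^2$, as required.
\end{proof}

For the relative criterion we need one more hypothesis. We call an IMF \emph{$\gamma$--resolved} if its spectral component in $\{\lambda\le\delta/2\}$ has norm at least $\gamma$.

\begin{proposition}\label{pro:rel}
Given $s$, $s'$ and $W$ as in Theorem \ref{thm:inner}, use criterion (R). Assume that both loops stop and that both IMFs are $\gamma$--resolved for some $\gamma>0$.

Then the IMFs, and the remainders, differ by at most $\eps+\delta+2(\eps/\gamma)^{2/3}$.
\end{proposition}

\begin{proof}
The bound \eqref{eq:basic} is still valid. Define $N,p,M$ as above, and set $x=p\delta$, $b_0=(1-\delta)^{-p}\ge e^x$ and $b=b_0q^p$. Then $1-b$ has the sign of $\lambda-\delta$. Multiplying \eqref{eq:id} by $(\lambda^2-\delta^2)q^{2N}$ and integrating over $\{\lambda\neq\delta\}$, we obtain \eqref{eq:key} with $\lambda^2-\delta^2$ in place of $\lambda^2$. Both integrands are nonnegative.

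From $|\log b|\ge p|\lambda-\delta|$ we get
\[
\frac b{|1-b|}\le\frac{b_0^{1/2}e^{-p\lambda/2}}{p|\lambda-\delta|},
\]
so the right hand side is at most $b_0^{1/2}(1+x)\eps^2/p^2$. On $\{\lambda\le\delta/2\}$ we have $1/b\le e^{-x/2}$, and the left integrand equals $(\delta^2-\lambda^2)b_0^2(1-1/b)q^{2M}|\widehat{s'}|^2$. So the left hand side is at least $\frac34\delta^2b_0^2(1-e^{-x/2})\gamma^2$. Finally,
\[
b_0^{3/2}(1-e^{-x/2})\ge e^x(e^{x/2}-1)\ge(1+x)x/2 .
\]
Therefore $\frac38x^3\gamma^2\le\eps^2$, which gives $x\le2(\eps/\gamma)^{2/3}$.
\end{proof}

The extra hypothesis cannot be omitted. Let $W$ have unit eigenvectors $u_0,u_1$ with eigenvalues $0$ and $\lambda\in(\delta,\frac14)$, and let $\eta=(\lambda^2/\delta^2-1)^{1/2}$. Under (R), the signal $\frac12(u_1+\eta u_0)$ stops at $N=1$, whereas $\frac12(u_1+\frac\eta2u_0)$ stops only when $(1-\lambda)^N<\frac12$. The IMFs differ by at least $1/8$, and $\eta\to0$ as $\lambda\downarrow\delta$.

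\subsection{Outer loop stability}

\begin{theorem}\label{thm:outer}
Given $\|s\|,\|s'\|\le1$ with $\|s-s'\|\le\eps$, assume that both runs complete $k$ inner loops with the same operators $W_1,\dots,W_k$.

Then, under criterion (A),
\[
\|\IMF_k(s)-\IMF_k(s')\|\le15\,(\eps+\delta^{3/2})^{(2/3)^k}.
\]
Under criterion (R) the same holds with $40\gamma^{-2}$ in place of $15$, provided that the first $k$ IMFs of both signals are $\gamma$--resolved.
\end{theorem}

\begin{proof}
All IMFs and remainders have norm at most one, so we may assume $\eps+\delta^{3/2}<1$. Put $z_j=(\eps+\delta^{3/2})^{(2/3)^j}$, and let $\eps_j\le2$ be the distance between the $j$-th remainders. We have $\eps_0\le z_0$, and $\delta\le z_j$ for $j\ge1$.

Suppose $\eps_{j-1}\le15z_{j-1}$. By Theorem \ref{thm:inner}, both $\eps_j$ and the distance between the $j$-th IMFs are at most
\[
\delta+(2^{1/3}+1)\,\eps_{j-1}^{2/3}\le\big(1+2.26\cdot15^{2/3}\big)z_j\le15z_j .
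\]
For (R) we use Proposition \ref{pro:rel}, the fact that $\gamma\le1$, and $1+3.26\cdot40^{2/3}\le40$.
\end{proof}

\subsection{Optimality of the outer loop estimate}\label{sec:lower}

We now consider signals of period one and the length rule of \cite{LWZ,CZ}. In the continuous setting it reads
\begin{equation}\label{eq:length}
l=2\nu/\kappa ,
\end{equation}
where $\kappa$ is the number of extrema of the remainder in one period and $\nu>0$ is a tuning parameter. The tones $\varphi_g(x)=\sqrt2\cos(2\pi gx)$, $g=1,2,\dots$, are orthonormal. If $\kappa=2f$, then
\[
W\varphi_g=\Lambda(g/f)\,\varphi_g,\qquad\text{where }\Lambda(u)=\widehat w(\nu u).
\]
We make the following assumption.

\medskip
\noindent(F)\quad \emph{$w$ is a double convolution filter, $\widehat w$ has infinitely many real zeros, and $\widehat w(\nu)=0$.}
\medskip

The last condition says exactly that IF returns a pure tone unchanged as its first IMF. Placing a zero of the filter at the target frequency is also the assumption made in \cite{CSZ} and in the outer loop analysis of \cite{CZ}. The triangular filter with $\nu=1$ satisfies (F). So does $h*h$, with a suitable $\nu$, whenever $h$ is a B-spline or the Hann window.

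\begin{theorem}\label{thm:lower}
Assume (F), the length rule \eqref{eq:length}, and either criterion (A) or criterion (R). There are $c_*,\delta_*,\omega_*>0$, depending only on $w$ and $\nu$, with the following property.

Given $0<\delta\le\delta_*$, $\delta^{7/5}\le\eps\le1$ and $k\ge1$, there exist $j\le k$ and trigonometric polynomials $s,s'$, with $\|s\|,\|s'\|\le1$ and $\|s-s'\|\le\eps$, such that the first $j$ filter lengths agree and
\[
\|\IMF_j(s)-\IMF_j(s')\|\ge c_*\,\eps^{(2/3)^k}.
\]
If $\eps^{(2/3)^k}\le\omega_*$, we can take $j=k$.
\end{theorem}

In this range Theorem \ref{thm:outer} gives, under (A), the upper bound $30\,\eps^{(2/3)^k}$ for all $j\le k$. So the two results solve Problem 1 up to a constant factor.

The idea is the following. A tone with amplitude of order one and eigenvalue of order $\delta$ keeps the increment barely above $\delta$. In $N$ steps it loses a fraction of order $N\delta$ of its amplitude. A second tone, with amplitude $\eps$ and eigenvalue $1/N$, raises the squared increment by a fraction of order $(\eps/N\delta)^2$. The two effects balance when $N\delta\approx\eps^{2/3}$. What the first tone has lost goes into the remainder, and it plays the role of the second tone in the next inner loop.

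To control the filter lengths we add dominant tones and use the following lemma.

\begin{lemma}\label{lem:extrema}
Let $P=\sum_gc_g\varphi_g$ be a finite sum with $c_f>0$ and
\[
\sum_{g\ne f}|c_g|\max\{g/f,\,g^2/f^2\}\le c_f/2 .
\]
Then $P$ has exactly $2f$ critical points in one period, all nondegenerate.
\end{lemma}

\begin{proof}
The derivative $P'$ is a nonzero multiple of $\sin(2\pi fx)+E(x)$, where $|E|\le\frac12$ and $|E'|\le\pi f$. This function has no zero where $|\sin(2\pi fx)|\ge1/\sqrt2$. On each of the remaining $2f$ arcs its derivative does not vanish, and it has opposite signs at the two ends.
\end{proof}

\paragraph{The parameters.}
Let $\eps\ge\delta^{7/5}$ and $k\ge1$, and suppose that $\omega=\eps^{(2/3)^k}$ is small. Below, $o(1)$ tends to zero as $\omega\to0$, uniformly in all other parameters, and implied constants depend only on $w$ and $\nu$. For small $\omega$,
\begin{equation}\label{eq:k}
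\delta\le\omega^{5/7},\qquad (3/2)^{k+1}\le\log(1/\delta),\qquad 2^{k+1}\le\log^2(1/\delta).
\end{equation}
For $0\le j\le k$ define
\[
B_j=2^{j-k-1},\qquad\theta_j=\frac{\eps^{(2/3)^j}}{80},\qquad d_j=\frac{B_j\theta_j}{10}.
\]
Then $d_k=\omega/1600$ and
\begin{equation}\label{eq:ratio}
(d_{j-1}/d_j)^2=20\,\theta_j=o(1),\qquad1\le j\le k .
\end{equation}
To treat the two criteria together, we set
\[
\tau=0,\quad\delta_j=\delta\quad\text{under (A)},\qquad\qquad\tau=\delta,\quad\delta_j=\delta B_j\quad\text{under (R)}.
\]
The $j$-th inner loop will run for a number of steps of order $T_j=d_j/\delta_j$. For $j\ge1$ we have $\theta_j\ge\delta^{14/15}/80$, so \eqref{eq:k} gives
\begin{equation}\label{eq:T}
\delta^{-1/16}\le T_j\le\frac{\theta_j}{10\,\delta}.
\end{equation}

By (F) we can fix a number $L\ge33$ such that $\Lambda(L)=0$ and $\Lambda\ge\frac12$ on $[0,1/(L-1)]$. The function $\Lambda$ is continuous and nonnegative, and its zeros $1$ and $L$ are isolated. Hence there are rational numbers $u_j=1-o(1)<1$, for $0\le j\le k$, and $v_j=L+o(1)$, for $1\le j\le k$, with
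\begin{equation}\label{eq:eig}
\lambda_j:=\Lambda(u_j)=(1+o(1))\frac{10\,\delta_j}{B_j},\qquad\mu_j:=\Lambda(v_j)=\frac{1+o(1)}{T_j}.
\end{equation}
In particular $T_j\lambda_j=(1+o(1))\theta_j$. Clearing denominators, we choose integers $f_0>g_0>f_1>\dots>f_k>g_k>2\nu$ such that
\[
g_j=u_jf_j,\qquad g_{j-1}=v_jf_j .
\]
Then $L-1<f_{j-1}/f_j<L+1$. Finally, for $j\ge1$ we define $A_j>0$ by
\begin{equation}\label{eq:A}
A_j^2(\lambda_j^2-\tau^2)=\delta_j^2\,(1+\theta_j/50).
\end{equation}
Thus $A_j\lambda_j=(a+o(1))\delta_j$, where $a=1$ under (A) and $a=(100/99)^{1/2}$ under (R). In particular $A_j\le B_j/9$.

\begin{definition}
For $1\le j\le k+1$, a signal is of type $j$ if it has the form
\[
P=\sum_{i=j}^k\big(B_i^*\varphi_{f_i}+A_i^*\varphi_{g_i}\big)+\sum_{i=0}^{j-1}x_i\varphi_{g_i},
\]
where $B_i^*/B_i$ and $A_i^*/A_i$ lie in $[1-j\delta^{10},1]$ and $0\le x_i\le3d_i$. Its level is $y=x_{j-1}/d_{j-1}$. The signal is low if $y\le0.03$, and high if $y\ge0.9$.
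\end{definition}

The \emph{low window} and the \emph{high window} of stage $j$ are the intervals
\[
\big[\lfloor T_j/200\rfloor,\ \lceil T_j/50\rceil\big]\qquad\text{and}\qquad\big[\lfloor T_j\rfloor,\ \lceil2T_j\rceil\big].
\]

\begin{lemma}\label{lem:stage}
Let $\omega$ be sufficiently small and let $P$ be of type $j\le k$.
\begin{enumerate}
\item[(i)] $P$ has exactly $2f_j$ critical points, all nondegenerate. So the selected length is $\nu/f_j$.
\item[(ii)] If $P$ is low (high), the stopping criterion fails with strict inequality at the left end of the low (high) window, and it holds at the right end.
\item[(iii)] For every $N$ in the low (high) window, $P-\M^NP$ is of type $j+1$ and is low (high).
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We apply Lemma \ref{lem:extrema} with $f=f_j$. The tone $g_j$ contributes at most $B_j/9$ to the sum. The tones of index $i>j$ contribute at most $\frac{10}9B_j\sum_{m\ge1}(2/32)^m<B_j/10$. Since $d_{i-1}/d_i=o(1)$, the tones of index $i<j$ contribute at most
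\[
\sum_{i<j}3d_i(L+1)^{2(j-i)}=o(d_j)=o(B_j).
\]
The total is less than $B_j^*/2$.

(ii) The tones $f_j$, $g_j$ and $g_{j-1}$ have eigenvalues $0$, $\lambda_j$ and $\mu_j$. The tones of index $i>j$ have eigenvalues at least $\frac12$. Write $P=\sum c_g\varphi_g$ and $\Lambda_g=\Lambda(g/f_j)$. After squaring, either criterion reads $Q(N)<0$, where
\begin{equation}\label{eq:Q}
Q(N)=\sum_{g\ne f_j}c_g^2(\Lambda_g^2-\tau^2)(1-\Lambda_g)^{2N}-\delta_j^2\big(1+O(\delta^9)\big).
\end{equation}
Here the last term is $-\delta^2$ under (A) and $-\delta^2(B_j^*)^2$ under (R).

Let $N=tT_j$ with $1/400\le t\le3$. We estimate the terms of the sum.
\begin{itemize}
\item Since $N\lambda_j=(t+o(1))\theta_j$, by \eqref{eq:A} the tone $g_j$ contributes
\[
\delta_j^2\big(1+2\theta_j(\tfrac1{100}-t+o(1))\big).
\]
\item By \eqref{eq:T} we have $\tau=o(\mu_j)$. By \eqref{eq:ratio} and \eqref{eq:eig}, the tone $g_{j-1}$ contributes
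\[
(1+o(1))\,y^2d_{j-1}^2T_j^{-2}e^{-2t}=(20+o(1))\,\delta_j^2\theta_j\,y^2e^{-2t}.
\]
\item For every $\lambda\in[0,1]$ we have $|\lambda^2-\tau^2|(1-\lambda)^{2N}\le N^{-2}+\delta^2=O(T_j^{-2})$. So the tones $g_i$ with $i\le j-2$ contribute $O(d_{j-2}^2T_j^{-2})=o(\delta_j^2\theta_j)$.
\item The tones of index $i>j$ contribute at most $4^{-N}$. This is $o(\delta_j^2\theta_j)$ by \eqref{eq:T}.
\end{itemize}
As $\delta^9=o(\theta_j)$, we conclude that
\begin{equation}\label{eq:G}
Q(N)=2\delta_j^2\theta_j\big(G(t,y)+o(1)\big),\qquad G(t,y)=\tfrac1{100}-t+10y^2e^{-2t}.
\end{equation}
For $0\le y\le0.03$,
\[
G(\tfrac1{200},y)\ge0.005,\qquad G(\tfrac1{50},y)\le-0.001 .
\]
For $0.9\le y\le3$,
\[
G(1,y)\ge-0.99+8.1e^{-2}>0.1,\qquad G(2,y)\le-1.99+90e^{-4}<-0.3 .
\]
Rounding the ends of the windows changes $t$ by $o(1)$, so (ii) follows.

(iii) Passing to the remainder multiplies each $c_g$ by $1-(1-\Lambda_g)^N\in[0,1]$. The tone $f_j$ disappears and the old coefficients $x_i$ do not increase. The tones of index $i>j$ are multiplied by at least $1-2^{-N}\ge1-\delta^{10}$. The new coefficient of $\varphi_{g_j}$ is
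\[
x_j=A_j^*\big(1-(1-\lambda_j)^N\big)=(1+o(1))A_j\lambda_jN=(a+o(1))\,t\,d_j .
\]
Since $1\le a<1.01$, the new level is at most $0.03$ in the low window, and it lies in $[0.9,3]$ in the high window.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Choose $\omega_*$ so that the estimates above hold for $\omega\le\omega_*$, and choose $\delta_*$ with $\delta_*^{7/5}\le\omega_*^{3/2}$. Suppose first that $\omega\le\omega_*$. Take
\[
s=\sum_{j=1}^k\big(B_j\varphi_{f_j}+A_j\varphi_{g_j}\big),\qquad s'=s+d_0\varphi_{g_0}.
\]
Both norms are less than one, because $\sum B_j^2\le\frac13$. Moreover $\|s-s'\|=d_0\le\eps$.

The two signals are of type $1$, with $s$ low and $s'$ high. By Lemma \ref{lem:stage}(ii) and the monotonicity of the criteria, a low or high signal stops in the corresponding window. By induction, both runs select the lengths $\nu/f_1,\dots,\nu/f_k$, all the remainders $r_1,\dots,r_k$ of $s$ are low, and all those of $s'$ are high.

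The coefficient of $\varphi_{g_k}$ in $\IMF_k$ is $A_k^*-x_k$. The two values of $A_k^*$ differ by at most $k\delta^{10}=o(d_k)$. The two values of $x_k$ differ by at least $0.87d_k$. Therefore
\begin{equation}\label{eq:gap}
\|\IMF_k(s)-\IMF_k(s')\|>\omega/2000 .
\end{equation}

Now suppose $\omega>\omega_*$. Replace $\eps$ by $\min\{\eps,\omega_*^{3/2}\}$, and replace $k$ by the largest $j$ such that $\eps^{(2/3)^j}\le\omega_*$ for this new $\eps$. Then $1\le j\le k$ and $\eps^{(2/3)^j}\ge\omega_*^{3/2}$. So \eqref{eq:gap} gives the theorem with $c_*=\omega_*^{3/2}/2000$.
\end{proof}

We observe that in these examples $\IMF_j$ contains the tone $B_j^*\varphi_{f_j}$, whose eigenvalue is zero. So the IMFs are $2^{-k-1}$--resolved, and for each fixed $k$ the exponent in Theorem \ref{thm:outer} is optimal under (R) as well. The error is also not a relabelling of the components: the $j$-th IMFs of the two signals have the same dominant frequency $f_j$.

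\subsection{Jumps under arbitrarily small perturbations}

Under (A), and with equal filters, the first IMF can jump by at most $\delta$. The outer loop can enlarge such a jump to a size independent of $\delta$.

\begin{theorem}\label{thm:jump}
Assume (F), the length rule \eqref{eq:length}, and either criterion. There are $c_*,\delta_*>0$, depending only on $w$ and $\nu$, such that for every $0<\delta\le\delta_*$ there is an integer
\[
K\le\log_{3/2}\log(1/\delta)
\]
with the following property. There exist arbitrarily close trigonometric polynomials $s,s'$, of a fixed degree and of norm at most one, for which the first $K$ filter lengths agree and
\[
\|\IMF_K(s)-\IMF_K(s')\|\ge c_* .
\]
\end{theorem}

\begin{proof}
We use the previous construction with $\eps=\delta^{7/5}$ and with the largest $k$ such that $\omega\le\omega_*$, decreasing $\omega_*$ and $\delta_*$ if needed. Then $\omega\ge\omega_*^{3/2}$, and $K=k+1$ satisfies the stated bound by \eqref{eq:k}. We add a stage $0$ in which the stopping index changes by one, and we retune stage $1$ to detect this change.

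\emph{Modified parameters.} Let $m=\lceil\log^2(1/\delta)\rceil$. Define $\bar A$, $x_-$ and $x_+$ by
\[
\bar A^2(\lambda_0^2-\tau^2)(1-\lambda_0)^{2m}=\delta_0^2,\qquad
x_-=\bar A\big(1-(1-\lambda_0)^m\big),\qquad x_+=\bar A\big(1-(1-\lambda_0)^{m+1}\big).
\]
Since $m\lambda_0=o(1)$, we have $\bar A<B_0/9$, $x_\pm\asymp m\delta_1$ and $x_+-x_-\asymp\delta_1$. Before fixing the frequencies, we replace the choices of $\mu_1$, $A_1$ and $d_0$ by
\[
(x_+^2-x_-^2)\mu_1^2=(3+o(1))\,\delta_1^2\theta_1,\qquad
A_1^2(\lambda_1^2-\tau^2)=\delta_1^2(1+\theta_1/50)-D,\qquad d_0=x_+,
\]
where $D=x_-^2(\mu_1^2-\tau^2)$. Here $\theta_1=\delta^{14/15}/80$ and $\mu_1\asymp(\theta_1/m)^{1/2}$. Hence
\[
\tau=o(\mu_1),\qquad D=O(m\theta_1\delta_1^2)=o(\delta_1^2),\qquad T_1\mu_1=O(\delta^{2/5}),\qquad d_0/d_1=O(m/T_1)=o(1).
\]
The proof of Lemma \ref{lem:stage} is therefore unchanged, except for part (ii) when $j=1$.

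\emph{Stage $0$.} For $A=\bar A(1+O(\delta^{10}))$ consider
\[
s_A=B_0\varphi_{f_0}+A\varphi_{g_0}+\sum_{j=1}^k\big(B_j\varphi_{f_j}+A_j\varphi_{g_j}\big).
\]
Its norm is less than one. As in Lemma \ref{lem:stage}(i), it has $2f_0$ critical points, all nondegenerate. Its stopping criterion is $Q_0(N)<0$, where
\[
Q_0(N)=A^2(\lambda_0^2-\tau^2)(1-\lambda_0)^{2N}-\delta_0^2+E(N).
\]
The term $E(N)\in[0,4^{-N}]$ comes from the lower frequencies. It is nonincreasing in $N$ and independent of $A$. Hence $Q_0(m)$ vanishes at some $A_*=\bar A(1+O(\delta^{10}))$. On a small compact interval $J$ around $A_*$ we have $Q_0(m-1)>0>Q_0(m+1)$. For $A\in J$ the stopping index is thus $m$ if $A<A_*$, and $m+1$ if $A>A_*$.

For any $A\in J$ and $\chi\in\{0,1\}$, the remainder after $m+\chi$ steps is of type $1$. Its coefficient $x_0$ equals $x_-(1+O(\delta^{10}))$ if $\chi=0$, and $x_+(1+O(\delta^{10}))$ if $\chi=1$.

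\emph{Stage $1$.} Let $N=tT_1$ with $1/400\le t\le3$. In \eqref{eq:Q} the tone $g_1$ now contributes
\[
\delta_1^2\big(1+2\theta_1(\tfrac1{100}-t+o(1))\big)-D .
\]
Since $m\delta^{2/5}=o(1)$, the tone $g_0$ contributes
\[
x_0^2(\mu_1^2-\tau^2)\big(1+O(\delta^{2/5})\big)=D+(3\chi+o(1))\,\delta_1^2\theta_1 .
\]
The other tones are negligible as before, so
\[
Q(N)=2\delta_1^2\theta_1\big(\tfrac1{100}-t+\tfrac32\chi+o(1)\big).
\]
This changes sign strictly across the low window if $\chi=0$, and across the high window if $\chi=1$. By Lemma \ref{lem:stage}(iii), the next remainder is of type $2$. It is low if $\chi=0$ and high if $\chi=1$.

Lemma \ref{lem:stage} applies to the stages $2,\dots,k$. For any $A<A_*<A'$ in $J$, the proof of \eqref{eq:gap} now shows that the IMFs of $s_A$ and $s_{A'}$ computed at stage $k$ differ by more than $\omega_*^{3/2}/2000$. These are the $K$-th IMFs, and $\|s_A-s_{A'}\|=A'-A$ is as small as we wish.
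\end{proof}

Under (A) the bound on $K$ is optimal up to an additive constant. Indeed, if $\eps\le\delta^{3/2}$ and $k\le\log_{3/2}\log(1/\delta)-i$, then Theorem \ref{thm:outer} bounds the error in the $k$-th IMF by $30\exp(-(3/2)^{i+1})$.

\section{Stability of IF in the discrete setting}\label{sec:disc}

Consider periodic vectors $s=[s(i/n)]_{i=0}^{n-1}$ with norm $(\frac1n\sum_is_i^2)^{1/2}$. The number $\kappa$ of extrema is the number of sign changes in the cyclic sequence of nonzero consecutive differences. Following \cite{CZ}, the filter length is $l=2\lfloor\nu n/\kappa\rfloor$ samples, and $W$ is the circulant matrix with weights $w(i/l)$, normalized to have sum one. This is the Discrete Iterative Filtering (DIF) algorithm. The FIF algorithm of \cite{CZ} computes the same iterates by FFT and uses criterion (R).

Since $w$ is positive definite, the spectrum of $W$ lies in $[0,1]$. So Theorems \ref{thm:inner} and \ref{thm:outer} and Proposition \ref{pro:rel} apply, with constants independent of $n$. The lower bounds persist too.

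\begin{theorem}\label{thm:disc}
Assume (F) and either criterion.

Then the conclusions of Theorems \ref{thm:lower} and \ref{thm:jump} hold for DIF, with sampled trigonometric polynomials, for all $n\ge n_0$. The number $n_0$ depends on $w$, $\nu$ and $\delta$, and in the case of Theorem \ref{thm:lower} also on $\eps$ and $k$.
\end{theorem}

\begin{proof}
We sample the signals constructed above. For $n>2f_0$ the sampled tones are orthonormal eigenvectors of every $W$. If $\kappa=2f_j$, then $l/n\to\nu/f_j$. The eigenvalue of $\varphi_g$ is then a quotient of two Riemann sums, and it converges to $\Lambda(g/f_j)$.

We argue by induction on the stage $j$. Suppose that, for large $n$, each earlier stage $i$ has found $2f_i$ extrema and has stopped in its window. There are finitely many possible sequences of earlier stopping indices. For each of them, the discrete remainder consists of the samples of a polynomial $P_n$ of fixed degree. These polynomials converge to the continuous remainder $P$ obtained with the same indices.

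The functions $n(P_n(x+1/n)-P_n(x))$ converge to $P'$ in $C^1$, and $P'$ has exactly $2f_j$ zeros, all simple. So $\kappa=2f_j$ for large $n$. The inequalities for $Q$ at the two ends of the window are strict, so they persist, and the stopping index lies in the window. This completes the induction. The strict inequality \eqref{eq:gap} holds for all indices in the windows, so it also persists.

For Theorem \ref{thm:jump}, the estimates from stage $1$ onward were proved for all $A\in J$ and both values of $\chi$. The convergence above is uniform in $A$. For large $n$, the discrete $Q_0(m)$ is an increasing affine function of $A^2$ with a zero in the interior of $J$, and $Q_0(m-1)>0>Q_0(m+1)$ on $J$. We take $A$ and $A'$ on opposite sides of this zero.
\end{proof}

\section{Stabilization by random tolerances}\label{sec:rand}

The instability disappears if the number of iterations is fixed in advance, for instance by the a priori bound of \cite{CZ} for signals of norm one. That bound is of order $1/\delta$ and ignores the spectrum of the signal. We now show that the adaptive criterion can be kept, if we accept an estimate in the mean. We assume that the rule selecting the filters is measurable.

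\begin{theorem}\label{thm:rand}
Let the $j$-th inner loop use criterion (A) with a tolerance $\sigma_j$, where $\sigma_1,\sigma_2,\dots$ are independent and uniform on $[\delta,2\delta]$. Given two signals $s,s'$, use the same tolerances for both. Let $\Omega_k$ be the event that both runs perform $k$ inner loops with the same operators.

Then
\[
\mathbb E\big[\mathbf 1_{\Omega_k}\|\IMF_k(s)-\IMF_k(s')\|\big]\le5^k\,\|s-s'\| .
\]
\end{theorem}

\begin{proof}
Consider one inner loop. Put $\rho_m(s)=\|W\M^ms\|$, $v=s'-s$ and $s_t=s+tv$. The stopping index for the tolerance $\sigma$ is
\[
N_\sigma(s)=1+\#\{m\ge1:\rho_m(s)\ge\sigma\}.
\]
Let $\Pi$ be the projection of $\R$ onto $[\delta,2\delta]$, and let $I_t=\{m\ge1:\delta<\rho_m(s_t)<2\delta\}$. Then
\[
\int_\delta^{2\delta}|N_\sigma(s)-N_\sigma(s')|\,d\sigma\le\sum_{m\ge1}\big|\Pi\rho_m(s)-\Pi\rho_m(s')\big|\le\int_0^1\sum_{m\in I_t}|\partial_t\rho_m(s_t)|\,dt .
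\]
For $m\in I_t$,
\[
|\partial_t\rho_m(s_t)|\le\frac{|\langle W^2\M^ms_t,\M^mv\rangle|}{\delta}\le\frac{\|W^{3/2}\M^ms_t\|\,\|W^{1/2}\M^mv\|}{\delta}.
\]
Since $\lambda\le1-q^2$, we have
\[
\|W^{3/2}\M^ms_t\|^2\le\rho_m(s_t)^2-\rho_{m+1}(s_t)^2,\qquad\|W^{1/2}\M^mv\|^2\le\|\M^mv\|^2-\|\M^{m+1}v\|^2 .
\]
The set $I_t$ is an interval of integers, so these bounds telescope to at most $4\delta^2$ and $\|v\|^2$. By the Cauchy--Schwarz inequality,
\[
\int_\delta^{2\delta}|N_\sigma(s)-N_\sigma(s')|\,d\sigma\le2\|v\| .
\]
We now use \eqref{eq:basic} with tolerance $\sigma\le2\delta$. The mean distance between the IMFs, and between the remainders, is at most $\|v\|+4\|v\|$.

The event $\Omega_j$, the operator $W_j$ and the inputs of the $j$-th loop depend only on $\sigma_1,\dots,\sigma_{j-1}$. Moreover $\Omega_j\subset\Omega_{j-1}$. Conditioning on these tolerances and using induction gives the result.
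\end{proof}

We point out that a single random tolerance shared by all inner loops would not suffice. Take the signals of Theorem \ref{thm:lower} under (A), with $k=3$ and $\eps=\delta$. Replacing $\delta$ by any $\sigma\in[\delta,(1+10^{-4}\theta_1)\delta]$ changes the bracket in \eqref{eq:G} by less than $2\cdot10^{-4}$. So Lemma \ref{lem:stage} and \eqref{eq:gap} remain valid for these $\sigma$. The mean error is then at least a constant times $\eps^{2/3}\eps^{8/27}=\eps^{26/27}$, which is not $O(\eps)$.

\section{Conclusions and Outlook}

In this work we made the stability claim of \cite{CZ} precise and found its limit. With equal filters and the absolute criterion, the $k$-th IMF obeys a H\"older estimate with exponent $(2/3)^k$, up to a term due to the tolerance. Under (F), neither this exponent nor the number $\log_{3/2}\log(1/\delta)+O(1)$ of stable components can be improved, in the continuous setting or for finely sampled signals.

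The lower bounds are worst-case and asymptotic. The signals are tuned to $\delta$, and we have not optimized $c_*$, $\delta_*$ or $n_0$. So the results do not contradict the good behavior seen in experiments. For the first IMF, Theorem \ref{thm:rand} offers an explanation of that behavior: for a given pair of signals with the same filter, few tolerances are bad.

Several questions remain open. Our construction uses a second, distant zero of $\widehat w$, and we do not know whether filters with a single positive zero can avoid the repeated loss. We have not verified (F) for the Fokker--Planck filters of \cite{CLZ}. Finally, we do not know whether the factor $5^k$ in Theorem \ref{thm:rand} can be replaced by one that grows subexponentially in $k$.

\end{document}
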